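\documentclass[12pt, reqno]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\fs}{\mathfrak s}

\title{Cutoff Times for Torus Random Walks with Stationary Incremental Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the cutoff for symmetric random walks on $(\bbZ/q\bbZ)^n$ whose increments have stationary correlations that need not be low. Suppose that the jumps are finitely supported and generate $\bbZ^n$, that each coordinate of a jump has variance $\sigma^2/n$, and that the correlations have a fixed spectral density $f$ with $\log f$ integrable. If $q$ grows fast enough with $n$, then cutoff occurs at time $\dfrac{nq^2\log n}{4\pi^2\sigma^2\fs(f)}$. Here $\fs(f)$ solves an arithmetic version of Szeg\H{o}'s minimum problem: it is the least value of $\int|R|^2f$ over nonzero functions $R=P(z)/(1-z^\ell)^k$ with $P\in\bbZ[z]$.

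For walks that add translates of finitely many fixed integer patterns with no common integer factor, we also describe the dependence on $q$. When $\log q=n^{\kappa+o(1)}$ with $0<\kappa\le1$, the cutoff constant for almost all primes $q$ is an explicit piecewise linear function of $\kappa$, which need not be determined by the correlation matrix. As an application, we find the cutoff time of finite-range Diaconis--Gangolli walks on one-row contingency tables for every $q\to\infty$. It has a transition when the mean range equals $2$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Basic Definitions}

Let $Y=Y^{(n)}$ be a symmetric random vector in $\bbZ^n$ with $\|Y\|_1\le r$ and covariance matrix $\frac{\sigma^2}{n}\Gamma_n$, where $\Gamma_n$ has unit diagonal. Let $\{X_t\}_{t\ge0}$ be the rate-$1$ random walk on $\bbZ_q^n:=(\bbZ/q\bbZ)^n$ that starts at $0$ and has increment $Y$. The parameters $q,r,\sigma$ may depend on $n$. Write $d(t)$ for the total variation distance from the law of $X_t$ to the uniform distribution. We say that there is \emph{cutoff at time} $t_n$ if
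\[
d((1-\varepsilon)t_n)\to1\quad\text{and}\quad d((1+\varepsilon)t_n)\to0\qquad\text{for every }\varepsilon\in(0,1).
\]

Fang and Heeszel \cite{FH} proved that, for large $q$ and sufficiently low correlations, cutoff occurs at $\frac{nq^2\log n}{4\pi^2\sigma^2}$, just as for independent coordinates. In their main examples, the Diaconis--Gangolli walks on contingency tables, a cell interacts with every other cell, and each correlation tends to zero. If the cells are instead arranged on a line and interact with their neighbors, then the correlations depend on the distance between cells and stay of order one. We ask what the cutoff time is in that case.

Such correlations are described by a spectral density. All integrals without limits are over the unit circle, with respect to normalized arc length.

\begin{definition}
A \emph{Szeg\H{o} weight} is a function $f\ge0$ on the unit circle such that $f(\bar z)=f(z)$ and both $f$ and $\log f$ are integrable. We put $\gamma_j:=\int z^jf$, and let $\Gamma_n(f)$ be the Toeplitz matrix $(\gamma_{j-k})_{0\le j,k<n}$.
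\end{definition}

The Correlation Condition of \cite{FH} excludes every nonconstant $f$ with $\int f=1$. It requires $\sum_k n^{-a_k}$ to stay bounded, where $a_k=\operatorname{Var}(Z_k\mid Z_{k+1},\dots,Z_n)$ for a Gaussian vector $Z$ with covariance $\Gamma_n$. If $\gamma_j\neq0$ for some $j\ge1$, then all but $j$ of the $a_k$ are at most $1-\gamma_j^2$. These conditional variances are linear prediction errors, and by Szeg\H{o}'s theorem they approach
\[
\exp\int\log f=\inf\left\{\int|P|^2f: P\in\bbR[z],\ P(0)=1\right\}.
\]
We show that the cutoff time is governed by an arithmetic counterpart of this quantity.

\begin{definition}
Let $\cR$ be the ring of rational functions $P(z)/(1-z^\ell)^k$ with $P\in\bbZ[z]$, $\ell\ge1$ and $k\ge0$. The \emph{arithmetic Szeg\H{o} constant} of a Szeg\H{o} weight $f$ is
\[
\fs(f):=\inf_{R\in\cR\setminus\{0\}}\int|R|^2f .
\]
\end{definition}

By Lemma \ref{arith} below, the infimum is attained and $\exp\int\log f\le\fs(f)\le\int f$. Let $k(f)$ be the least exponent $k$ for which some minimizer has the above form. If $f$ is bounded away from zero, then every pole on the circle makes the integral infinite, so only $R\in\bbZ[z]$ matter and $k(f)=0$. In general, the denominators can change the constant by an arbitrarily large factor (Example \ref{expoles}).

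The simplest walks with stationary correlations are the following. We identify a vector $(y_0,y_1,\dots)$ with the polynomial or power series $\sum_a y_az^a$, and set $y_a=0$ for $a<0$.

\begin{definition}\label{patterndef}
Fix nonzero polynomials $g_1,\dots,g_J\in\bbZ[z]$ with largest degree $\ell_0$, and positive numbers $p_1,\dots,p_J$ with sum $1$. Assume that no prime divides all the $g_i$. The \emph{pattern walk} on $\bbZ_q^n$ jumps at rate $1$ as follows.
\begin{enumerate}[(i)]
\item Independently choose $i$ with probability $p_i$, a uniform position $a\in\{0,\dots,n+\ell_0-1\}$, and a uniform sign $\pm$.
\item For each $0\le b<n$, add $\pm(g_i)_{a-b}$ to coordinate $b$.
\end{enumerate}
Let $D:=\gcd(g_1,\dots,g_J)$ in $\bbZ[z]$, and set
\[
g_i^0:=g_i/D,\qquad F:=\sum_ip_i|g_i|^2,\qquad F_0:=\sum_ip_i|g_i^0|^2 .
\]
\end{definition}

Thus a pattern may overhang either end, and its overhanging part is discarded. The correlations of this walk have spectral density $F/\int F$. Since $F=|D|^2F_0$, we always have $\fs(F_0)\le\fs(F)$.

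\subsection{Notations}

Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. The letter $C$ denotes a constant that may change from line to line but does not depend on $n$ or $q$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the pairing $\langle\cdot,\cdot\rangle$ refer to coefficient sequences. We write $\|R\|_f^2:=\int|R|^2f$, so that
\[
y^T\Gamma_n(f)y=\|y\|_f^2\qquad(y\in\bbR^n).
\]
Let $\Phi_Y$ be the characteristic function of $Y$. As in \cite{FH}, the \emph{Decay Condition} is the statement that
\[
\sum_{\substack{y\in(\bbZ\cap[-q/2,q/2))^n\\ \|y\|_\infty>\sqrt q/(2\pi)}}e^{-2t(1-\Phi_Y(2\pi y/q))}\to0\qquad\text{for }t=\frac{nq^2\log n}{4\pi^2\sigma^2}.
\]

\subsection{Main Results}

\begin{theorem}\label{main1}
Fix a Szeg\H{o} weight $f$ with $\int f=1$. Suppose that $Y\in\bbZ^n$ is symmetric, satisfies $\|Y\|_1\le r$, and has covariance matrix $\frac{\sigma^2}{n}\Gamma_n(f)$. Let $\varepsilon\in(0,1)$ and
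\[
t_n:=\frac{nq^2\log n}{4\pi^2\sigma^2\,\fs(f)}.
\]
\begin{enumerate}[(a)]
\item If $r^2\ll q$ and the Decay Condition holds, then $d((1+\varepsilon)t_n)\to0$.
\item If $q\ge rn^{k(f)+1}$, then $d((1-\varepsilon)t_n)\to1$.
\end{enumerate}
In particular, if the support of $Y$ generates $\bbZ^n$, then there is a sequence $q_0(n)$ such that cutoff occurs at $t_n$ whenever $q\ge q_0(n)$.
\end{theorem}

No smoothness of $f$ and no rate of decay of the correlations is assumed. Every such $f$ comes from some walk (Remark \ref{realize}). For instance, if $\gamma_j=\rho^{|j|}$ with $0\le\rho<1$, then $\fs(f)=\min\{1,2(1-\rho)\}$. So the time found in \cite{FH} remains correct exactly up to $\rho=1/2$.

Section 5.5 of \cite{FH} discusses how large $q$ must be, and gives a walk with exponentially rare jumps for which the size of $q$ matters. Pattern walks have no rare jumps. Even so, $q$ may have to be exponentially large before their correlations determine the cutoff time. Put
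\[
T:=\frac{nq^2\log n}{4\pi^2}.
\]

\begin{theorem}\label{main2}
For a fixed pattern walk, the following hold as $n\to\infty$ and $q\to\infty$.
\begin{enumerate}[(a)]
\item If $\log q\le n^{o(1)}$, then cutoff occurs at $T/\fs(F_0)$.
\item There is a constant $C_1$ such that, if $q\ge C_1^n$, then cutoff occurs at $T/\fs(F)$.
\item Let $0<\kappa\le1$ and $\log Q_n=n^{\kappa+o(1)}$. There are sets $\cX_n$ with $|\cX_n|\le Q_n^{o(1)}$ such that, along every sequence of primes $q\in[Q_n,2Q_n]\setminus\cX_n$, cutoff occurs at
\[
\max\left\{\frac1{\fs(F)},\ \frac{1-\kappa}{\fs(F_0)}\right\}T.
\]
\item If $\fs(F)=\fs(F_0)$, then cutoff occurs at $T/\fs(F)$ for every sequence $q\to\infty$. This is the case when all nonzero roots of $D$ are roots of unity.
\end{enumerate}
\end{theorem}

For the single pattern $2-z$, the times in (a), (b) and (c) are $T$, $T/5$ and $\max\{1/5,1-\kappa\}T$. The same pattern shows that exponential growth is needed in (b), and that (c) cannot hold for all moduli (Section \ref{discussion}).

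Our last result returns to contingency tables. Consider $1\times(n+1)$ tables over $\bbZ_q$ with a fixed sum, whose cells are $0,\dots,n-1$ and one boundary cell. Every integer outside $\{0,\dots,n-1\}$ is a name for the boundary cell. Fix a probability distribution $(p_j)$ on the positive integers whose support is finite, with greatest common divisor $1$ and largest element $\ell_0$. At rate $1$, the \emph{finite-range Diaconis--Gangolli walk} chooses $j$ with probability $p_j$, a uniform $a\in\{0,\dots,n+\ell_0-1\}$ and a uniform sign. It then adds $\pm1$ to cell $a$ and $\mp1$ to cell $a-j$.

\begin{theorem}\label{main3}
For every sequence $q\to\infty$, this walk has cutoff at time
\[
\frac{nq^2\log n}{4\pi^2\min\{2,\ \sum_jjp_j\}}.
\]
\end{theorem}

The unrestricted walk has cutoff at $\frac{nq^2\log n}{8\pi^2}$ when $q\gg n$ \cite[Theorem 1]{FH}. Restricting it to nearby cells therefore costs nothing to first order precisely when the mean range is at least $2$.

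All three theorems concern the leading order of the mixing time. We do not estimate the cutoff window, and we do not treat spectral measures that have a singular part or for which $\log f$ is not integrable.

\subsection{Background}

The walk on contingency tables goes back to Diaconis and Gangolli \cite{DG}. Over $\bbZ_q$, cutoff was proved by Nestoridi and Nguyen \cite{NN} for small $q$, and by Fang and Heeszel \cite{FH} for large $q$. From \cite{FH} we take the setup, the Decay Condition, and the reduction of the $\ell^2$ bound to a Gaussian lattice sum. Their coordinate-by-coordinate estimate of that sum, applied to $\Gamma_n(f)$, gives Theorem \ref{main1}(a) with $\exp\int\log f$ in place of $\fs(f)$. This is generally not sharp: for $\gamma_j=\rho^{|j|}$, that constant is $1-\rho^2$.

There are now general criteria for the occurrence of cutoff, in terms of the condition that the spectral gap times the mixing time diverges. Salez \cite{Salez} showed that this condition suffices for non-negatively curved diffusions, which include Brownian motions on flat tori. Blachar, Hermon and Salez \cite{BHS} showed that it suffices for walks on an abelian group $G$ whose inverse jump probabilities are $O(\log|G|)$. Pattern walks belong to this class. These criteria do not locate the cutoff, and the location is our contribution. Our proofs do not use them.

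The closest computation of a cutoff constant that we know is due to Hough, Jerison and Levine \cite{HJL}, for the sandpile chain on the two-dimensional torus. Their constant also comes from a minimization over integer configurations. There it is determined by the spectral gap, and the lower bound uses translates of an eigenfunction. Here a minimizer may have poles, and then it is not a finitely supported frequency. Minimizing a Toeplitz form over integer \emph{polynomials} is familiar in communication theory, through the minimum distance of Forney \cite{Forney} and the integer-forcing equalizers of Ordentlich and Erez \cite{OE}. The ring $\cR$ enters through Cantor's rationality theorem \cite{Cantor}, which extends work of Salem.

The contrast between typical moduli and the moduli $2^m-1$, and the idea of averaging over the modulus, come from the Chung--Diaconis--Graham process \cite{CDG,EV}.

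\subsection{Outline}

Section 2 gives a second description of $\fs(f)$ and uses it to bound Gaussian lattice sums. Sections 3 and 4 prove the lower and upper bounds of Theorem \ref{main1}. Section 5 treats pattern walks. Section 6 proves Theorem \ref{main3} and computes $\fs(f)$ in further examples.

\section{Key Lemmas}

\subsection{The Arithmetic Szeg\H{o} Constant}

Let $f$ be a Szeg\H{o} weight. We use three classical results.
\begin{itemize}
\item \cite[Chapter 2]{Duren} There is an outer function $h\in H^2$ with $|h|^2=f$ on the circle, $h(0)>0$ and $h(0)^2=\exp\int\log f$. It has no zeros in the open disc, and its coefficients are real because $f(\bar z)=f(z)$. If the quotient of an $H^2$ function by an outer function has square integrable boundary values, then it lies in $H^2$ (Smirnov's theorem).
\item (Cantor \cite{Cantor}) A function of bounded characteristic in the unit disc whose Taylor coefficients are integers is rational. Quotients of $H^2$ functions have bounded characteristic.
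\item (Fatou; see \cite[Chapter I]{Salem}) A rational function with integer Taylor coefficients equals $P_1/P_2$, where $P_1,P_2\in\bbZ[z]$ have no common root and $P_2(0)=1$.
\end{itemize}

For a formal power series $y$ and $L\ge1$, define
\[
E_L(y):=\sum_{a=0}^{L-1}(hy)_a^2,\qquad \fs_L:=\min\{E_L(y):y\in\bbZ[[z]],\ y_0\ne0\}.
\]
Since $h(0)\neq0$, $E_L$ is a positive definite quadratic form in $y_0,\dots,y_{L-1}$.

\begin{lemma}\label{arith}
The numbers $\fs_L$ increase from $\fs_1=\exp\int\log f$ to $\fs(f)$. The infimum defining $\fs(f)$ is attained, and $\fs(f)\le\int f$.
\end{lemma}

\begin{proof}
Monotonicity and the value of $\fs_1$ are immediate, and $R=1$ gives $\fs(f)\le\int f$. Let $R\in\cR$ be nonzero with $\|R\|_f<\infty$. Dividing by a power of $z$, we may assume $R(0)\ne0$. The Taylor coefficients of $R$ are integers. The function $(1-z^\ell)^k$ is outer, so $hR\in H^2$ and $\fs_L\le\|hR\|_2^2=\|R\|_f^2$. Hence $\fs_\infty:=\lim\fs_L\le\fs(f)$.

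For each $L$, the set of $(y_0,\dots,y_{L-1})\in\bbZ^L$ with $y_0\ne0$ and $E_L(y)\le\fs_\infty$ is finite and nonempty. Deleting the last coordinate maps each of these sets into the previous one. By K\H{o}nig's lemma, there is $y\in\bbZ[[z]]$ with $y_0\ne0$ and $\|hy\|_2^2\le\fs_\infty$.

Now $y=(hy)/h$ is analytic in the disc and is a quotient of $H^2$ functions. By the theorems of Cantor and Fatou, $y=P_1/P_2$ as above, and $P_2$ has no zero in the open disc. The reversal of $P_2$ is then a monic integer polynomial whose roots are nonzero and lie in the closed disc. By Kronecker's theorem they are roots of unity. So $P_2$ divides some $(1-z^\ell)^k$ in $\bbZ[z]$, and $y\in\cR$. Finally, $\fs(f)\le\|y\|_f^2=\|hy\|_2^2\le\fs_\infty$.
\end{proof}

\subsection{Lattice Sums}

The next lemma is standard; for the Gaussian case, see for example \cite{Ban}.

\begin{lemma}\label{coset}
\begin{enumerate}[(i)]
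\item If $E$ is a positive definite quadratic form on $\bbR^n$, then $\sum_{y\in\bbZ^n}e^{-E(y+x)}$ is largest at $x=0$.
\item Let $\omega$ be a real function on a finite abelian group that is a nonnegative combination of characters, and let $\cC$ be a subgroup. Then $\sum_{y\in\cC}\omega(y+x)$ is largest at $x=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
As functions of $x$, both sums have nonnegative summable Fourier coefficients. This follows from Poisson summation in (i), and from orthogonality of characters in (ii).
\end{proof}

Define
\[
\Theta_n(f,\tau):=\sum_{y\in\bbZ^n}e^{-\tau\|y\|_f^2},
\]
with $\Theta_n:=1$ for $n\le0$. Note that $\Theta_n$ is nondecreasing in $n$.

\begin{lemma}\label{theta}
For every $s<\fs(f)$ there is $C=C(f,s)$ such that, for all $n\ge1$ and $\tau\ge1$,
\[
\Theta_n(f,\tau)\le\exp\left(Cne^{-s\tau}\right).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{arith}, we can fix $L$ with $\fs_L\ge s$. Then
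\[
\Xi(\tau):=\sum_{y'\in\bbZ^L,\ y'_0\ne0}e^{-\tau E_L(y')}\le\Xi(1)e^{-(\tau-1)s}.
\]
The terms of $\Theta_n$ with $y_0=0$ add up to $\Theta_{n-1}$, since $\|zy\|_f=\|y\|_f$.

If $y_0\ne0$, write $y=y'+z^Ly''$ with $y'\in\bbZ^L$ and $y''\in\bbZ^{n-L}$, where $y''=0$ if $n\le L$. Then
\[
\|y\|_f^2=\|hy\|_2^2=E_L(y')+\|hy''+b\|_2^2,
\]
where $b=((hy')_{L+a})_{a\ge0}\in\ell^2$ depends only on $y'$. Let $hx$, with $x\in\bbR^{n-L}$, be the orthogonal projection of $b$ onto $h\cdot\bbR^{n-L}$. Then $\|hy''+b\|_2\ge\|y''+x\|_f$. By Lemma \ref{coset}(i), the sum over $y''$ for fixed $y'$ is at most $e^{-\tau E_L(y')}\Theta_{n-L}$. Therefore
\[
\Theta_n\le\Theta_{n-1}+\Xi(\tau)\Theta_{n-L}\le(1+\Xi(\tau))\Theta_{n-1},
\]
and $\Theta_n\le\exp(n\Xi(\tau))$ by induction.
\end{proof}

\section{Lower Bounds}

In this section we prove Theorem \ref{main1}(b). Fix a minimizer
\[
R=\frac{P(z)}{(1-w)^k},\qquad w:=z^\ell,\quad k=k(f),
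\]
and let $t=(1-\varepsilon)t_n$. Throughout, $n$ is large.

The usual second moment argument meets two obstacles. The translates of $R$ need not be finitely supported, and their correlations may decay too slowly for a variance bound. We handle the first by allowing an unknown polynomial phase in the test, and the second by Gaussian concentration.

\subsection{Test Vectors}

Let $N:=\lfloor n/(2\ell(k^2+1))\rfloor$. The index $j$ will range over $\{k,\dots,N\}$, a set whose size $m$ satisfies $n/C\le m\le n$.

\begin{lemma}\label{test}
There are vectors $y_j\in\bbZ^n$ and $u_0,\dots,u_{k-1}\in\bbR^n$ with the following properties, where $v_j:=y_j+\sum_{a<k}\binom jau_a$.
\begin{enumerate}[(i)]
\item The degrees of the $y_j$ are strictly increasing. Up to sign, each $y_j$ has the same leading coefficient as $P$.
\item $\max_j\|v_j\|_f^2\le\fs(f)+o(1)$.
\item $\max_j\|v_j\|_\infty\le Cn^k$.
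\end{enumerate}
\end{lemma}

\begin{proof}
If $k=0$, take $y_j=v_j=w^jP$. Otherwise set
\[
B_j:=\sum_{a<k}\binom ja(w-1)^a,\qquad\Lambda:=\frac1N\sum_{a<N}w^a,\qquad K:=1-(1-\Lambda^k)^k,
\]
\[
y_j:=R\cdot(w^j-B_j),\qquad u_a:=R\cdot(w-1)^a(1-K).
\]
The polynomial $(1-w)^k$ divides $w^j-B_j$ in $\bbZ[w]$, and divides $1-K$ in $\bbR[w]$. So $y_j$ is an integer polynomial of degree $\deg P+\ell(j-k)$, and $u_a$ is a real polynomial of degree at most $\deg P+\ell k^2N$. These degrees are less than $n$, and (i) holds. Moreover,
\[
v_j=R\cdot(w^j-KB_j).
\]

On the unit circle, write $x:=N|1-w|$. We have $|\Lambda|\le\min\{1,2/x\}$, $|K|\le2^k|\Lambda|^k$ and $|B_j|\le k\max\{1,x\}^{k-1}$. Hence $|KB_j|\le C\min\{1,1/x\}$ uniformly in $j$. Since $|R|^2f$ is integrable, dominated convergence gives $\max_j\|RKB_j\|_f\to0$. This proves (ii).

Taylor's formula along the chord from $1$ to $w$ gives $|w^j-B_j|\le\binom jk|1-w|^k$, so $|y_j|\le CN^k$ on the circle. Also $|1-\Lambda|\le\min\{2,x\}$, so $|1-K|\le C\min\{1,x\}^k\le Cx^{k-a}$ and $|u_a|\le CN^{k-a}$. Thus $|v_j|\le CN^k$ on the circle, and the coefficients of $v_j$ obey the same bound.
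\end{proof}

\subsection{Forming a Distinguishing Statistic}

For $x\in\bbZ^n$, define two vectors in $\bbR^m$ by
\[
\theta(x):=\left(\frac{2\pi\langle y_j,x\rangle}q\right)_j,\qquad W(x):=\left(\frac{2\pi\langle v_j,x\rangle}q\right)_j.
\]
Let $V\subset\bbR^m$ be the span of the $k$ integer vectors $\left(\binom ja\right)_j$, $0\le a<k$. Then $W(x)-\theta(x)\in V$. Put $\lambda:=n^{-1/2+\varepsilon^2/4}$ and
\[
\cA:=\left\{\xi\in\bbR^m:\ \max_{b\in V}\sum_j\cos(\xi_j+b_j)\ge\lambda m\right\}.
\]
This set is invariant under translation by $2\pi\bbZ^m+V$. Let $U$ be uniform on $\{0,\dots,q-1\}^n$.

\begin{lemma}\label{uniform}
For every $\xi\in\bbR^m$, we have $\bbP(\theta(U)+\xi\in\cA)\le n^Ce^{-\lambda^2m/8}$.
\end{lemma}

\begin{proof}
Since $q\ge n$, the leading coefficient of $P$ is nonzero modulo $q$. By Lemma \ref{test}(i), for fixed $b$ the variable $\cos(\theta_j(U)+\xi_j+b_j)$ has mean zero given the coordinates of $U$ with index below $\deg y_j$. Those coordinates determine all the earlier summands. By Azuma's inequality, the sum over $j$ is at least $\lambda m/2$ with probability at most $e^{-\lambda^2m/8}$.

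In the definition of $\cA$, it suffices to consider $b_j=\sum_{a<k}c_a\binom ja$ with $c_a\in[0,2\pi]$. Rounding each $c_a$ to a multiple of $n^{-k}$ changes each $b_j$ by at most $k/n\le\lambda/2$. A union bound over the at most $n^C$ rounded choices finishes the proof.
\end{proof}

Let $\Delta:=W(Y)$ and $G:=t\,\bbE[\Delta\Delta^T]$. By Lemma \ref{test}(ii), uniformly in $j$,
\begin{equation}\label{diag}
G_{jj}=\frac{4\pi^2\sigma^2t}{nq^2}\|v_j\|_f^2\le(1-\varepsilon+o(1))\log n .
\end{equation}
Set $\eta:=(\log n)^{2/3}$ and $\Sigma:=G+\eta I$. Let $Z,Z',Z''$ be centered Gaussian vectors with covariances $\Sigma$, $\varepsilon\Sigma$ and $\eta I$, independent of each other and of $U$. Define
\[
\psi(\xi):=\bbP(\xi+Z'\in\cA),\qquad\psi_0:=\tfrac14\lambda^2n^{-4/\varepsilon},\qquad\phi(\xi):=\bbP\big(\psi(\xi+Z'')\ge\psi_0\big).
\]
The function $\phi$ takes values in $[0,1]$ and is invariant under $2\pi\bbZ^m+V$. Hence $\phi(W(x))=\phi(\theta(x))$, and this number depends only on $x$ modulo $q$. It is our distinguishing statistic.

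Since $\lambda^2m\ge n^{\varepsilon^2/2}/C$, Markov's inequality and Lemma \ref{uniform} give
\begin{equation}\label{underpi}
\bbE\,\phi(\theta(U))\le\psi_0^{-1}\,\bbP(\theta(U)+Z''+Z'\in\cA)\to0.
\end{equation}

\subsection{The Mean under the Gaussian Law}

\begin{lemma}\label{gauss}
If $Z_G$ is a centered Gaussian vector with covariance $G$, then $\bbE\,\phi(Z_G)\to1$.
\end{lemma}

\begin{proof}
We have $\bbE\,\phi(Z_G)=\bbP(\psi(Z)\ge\psi_0)$. By \eqref{diag},
\[
\bbE\cos(Z_j+Z_j')=e^{-(1+\varepsilon)\Sigma_{jj}/2}\ge n^{-1/2+\varepsilon^2/2-o(1)}\ge2\lambda .
\]
The sum of these cosines is at most $m$ and has mean at least $2\lambda m$. So it is at least $\lambda m$ with probability at least $\lambda$. Hence $\bbE\,\psi(Z)\ge\lambda$, and the set $\cB:=\{\psi\ge\lambda/2\}$ satisfies $\bbP(Z\in\cB)\ge\lambda/2$.

Measure distances in the norm $|\xi|_\Sigma:=(\xi^T\Sigma^{-1}\xi)^{1/2}$. The Gaussian concentration inequality of \cite{Maurey} states that
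\[
\bbP(Z\in\cB)\,\bbP(\operatorname{dist}(Z,\cB)\ge\varrho)\le e^{-\varrho^2/4}\qquad(\varrho>0).
\]
Take $\varrho^2=4\log n$. With probability at least $1-2/(\lambda n)\to1$, there is $\xi\in\cB$ with $|Z-\xi|_\Sigma^2\le4\log n$.

For any $\xi,\xi'$, the density of the law of $\xi+Z'$ with respect to the law of $\xi'+Z'$ has second moment $\exp(|\xi-\xi'|_\Sigma^2/\varepsilon)$. By Cauchy--Schwarz,
\[
\psi(\xi)^2\le\psi(\xi')\exp\left(|\xi-\xi'|_\Sigma^2/\varepsilon\right),
\]
which is the Gaussian case of Wang's Harnack inequality \cite{Wang}. On the event above, taking $\xi'=Z$ gives $\psi(Z)\ge\psi_0$.
\end{proof}

\subsection{Mixing Time Lower Bound}

Let $S_t$ be the lift of $X_t$ to $\bbZ^n$. Then $W(S_t)$ is a rate-$1$ walk in $\bbR^m$ with increment $\Delta$. We compare it with $Z_G$ by Lindeberg's method. Consider the generators
\[
\mathcal L_1\chi(\xi):=\bbE[\chi(\xi+\Delta)-\chi(\xi)],\qquad\mathcal L_2\chi(\xi):=\tfrac12\bbE[\partial_\Delta^2\chi(\xi)].
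\]
The function $\phi$ is an indicator convolved with a Gaussian of covariance $\eta I$. So it is smooth with bounded derivatives, and $|\partial_v^4\phi|\le C\eta^{-2}\|v\|_2^4$ for all $v\in\bbR^m$, with an absolute constant $C$. The same bound holds for each Gaussian convolution $\chi=e^{s\mathcal L_2}\phi$. Since $\Delta$ is symmetric, Taylor's formula gives $|(\mathcal L_1-\mathcal L_2)\chi|\le C\eta^{-2}\bbE\|\Delta\|_2^4$. The identity
\[
e^{t\mathcal L_1}\phi-e^{t\mathcal L_2}\phi=\int_0^te^{s\mathcal L_1}(\mathcal L_1-\mathcal L_2)e^{(t-s)\mathcal L_2}\phi\,ds
\]
then yields
\[
|\bbE\,\phi(W(S_t))-\bbE\,\phi(Z_G)|\le C\eta^{-2}\,t\,\bbE\|\Delta\|_2^4.
\]
By Lemma \ref{test}(iii) and the assumption $q\ge rn^{k+1}$,
\[
\|\Delta\|_2^2\le Cm\frac{r^2n^{2k}}{q^2}\le\frac Cn .
\]
Also $t\,\bbE\|\Delta\|_2^2=\operatorname{tr}G\le n\log n$ by \eqref{diag}. The error is therefore at most $C\eta^{-2}\log n\to0$. Combining this with Lemma \ref{gauss} and \eqref{underpi}, we obtain
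\[
d(t)\ge\bbE\,\phi(\theta(S_t))-\bbE\,\phi(\theta(U))\to1.
\]
This proves Theorem \ref{main1}(b).

\begin{remark}
Stationarity was used only to construct the test vectors. For an arbitrary correlation matrix, we can take $k=0$ and let $y_j=v_j$ be the coordinate vectors. The same proof then gives $d\big((1-\varepsilon)\frac{nq^2\log n}{4\pi^2\sigma^2}\big)\to1$ whenever $q\ge rn$. In that range, the leading term of the lower bound in \cite[Theorem 3(b)]{FH} needs no assumption on the correlations.
\end{remark}

\section{Mixing Time Upper Bound}

We now finish the proof of Theorem \ref{main1}. Cauchy--Schwarz and Parseval's identity give the $\ell^2$ bound
\begin{equation}\label{ell2}
4d(t)^2\le\sum_{y\in\bbZ_q^n\setminus\{0\}}e^{-2t(1-\Phi_Y(2\pi y/q))}.
\end{equation}
Take $t=(1+\varepsilon)t_n$. Since $\fs(f)\le1$, the Decay Condition shows that the terms with $\|y\|_\infty>\sqrt q/(2\pi)$ contribute $o(1)$.

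For the other terms, $|2\pi\langle y,Y\rangle/q|\le r/\sqrt q$. The inequality $1-\cos x\ge\frac{x^2}2(1-\frac{x^2}{12})$ gives
\[
2t(1-\Phi_Y(2\pi y/q))\ge\tau\|y\|_f^2,\qquad\tau:=\left(1-\frac{r^2}{12q}\right)\frac{(1+\varepsilon)\log n}{\fs(f)}.
\]
Choose $s$ with $\fs(f)/(1+\varepsilon)<s<\fs(f)$. Then $ne^{-s\tau}\to0$, so Lemma \ref{theta} gives
\[
4d(t)^2\le\Theta_n(f,\tau)-1+o(1)\to0.
\]
This proves part (a).

Finally, suppose that the support of $Y$ generates $\bbZ^n$. Then $1-\Phi_Y$ vanishes on $[-\pi,\pi]^n$ only at the origin, where its Hessian is positive definite. So $1-\Phi_Y(\xi)\ge b_n\|\xi\|_2^2$ on this cube for some $b_n>0$. The sum in the Decay Condition is then at most $q^ne^{-b_n'q}$, with $b_n'>0$ independent of $q$. Hence all hypotheses of (a) and (b) hold once $q$ exceeds a suitable $q_0(n)$. \qed

\begin{remark}\label{realize}
The convex cone generated by the matrices $yy^T$, $y\in\bbZ^n$, is dense in the positive semidefinite cone, so it contains every positive definite matrix. For small $c>0$, write $\Gamma_n(f)-cI$ as a finite positive combination of such matrices, and add back $cI$ using the coordinate vectors. This gives $\Gamma_n(f)=\sum_yc_yyy^T$. Taking $Y=\pm y$ with probability proportional to $c_y$ produces an increment with correlation matrix $\Gamma_n(f)$ whose support generates $\bbZ^n$.
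\end{remark}

\section{Pattern Walks}

\subsection{Setup}

Let $M:=n+\ell_0$, $\delta:=\deg D$ and $\fs_0:=\fs(F_0)$. The $g_i^0$ have no common root, so $F_0$ is bounded away from zero. Therefore $\fs_0$ is attained by a polynomial.

A jump of type $(i,a)$ satisfies $\langle y,Y\rangle=\pm(g_iy)_a$, so $\bbE\langle y,Y\rangle^2=\|y\|_F^2/M$. We are thus in the setting of Theorem \ref{main1}, with
\begin{equation}\label{dictionary}
f=\frac F{\int F},\qquad\sigma^2=\frac nM\int F,\qquad r=\max_i\|g_i\|_1,\qquad t_n=\frac Mn\cdot\frac T{\fs(F)}.
\end{equation}
In this section $t=cT$ for a constant $c>0$, and
\[
\tau:=\frac{4\pi^2t}{Mq^2}=\frac nM\,c\log n .
\]

Call a tuple $e=(e_1,\dots,e_J)$ of polynomials \emph{compatible} if $g_ie_j=g_je_i$ for all $i,j$. We use this term over $\bbZ$, over $\bbZ_q$, and modulo $z^L$. For an integer tuple, put $\cE(e):=\sum_ip_i\|e_i\|_2^2$.

\begin{lemma}\label{algebra}
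\begin{enumerate}[(i)]
\item If $y\in\bbZ_q[z]$ and $g_iy=0$ for all $i$, then $y=0$. The same holds with $g_i^0$ in place of $g_i$.
\item If $e$ is compatible over $\bbZ$, then $e_i=g_i^0u$ for a unique $u\in\bbZ[z]$, and $\cE(e)=\|u\|_{F_0}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $y\ne0$, then some integer multiple of $y$ has prime additive order $p$. This multiple is $(q/p)y'$ with $y'\not\equiv0\pmod p$, and $g_iy'\equiv0\pmod p$ for all $i$. Since $\bbZ_p[z]$ is an integral domain, $p$ divides every $g_i$, contrary to Definition \ref{patterndef}. For the second statement, note that $g_i^0y=0$ implies $g_iy=0$.

(ii) Cancelling $D$ gives $g_1^0e_j=g_j^0e_1$. So $g_1^0$ divides $\gcd_j(g_j^0e_1)=\pm e_1$ in the unique factorization domain $\bbZ[z]$. Take $u=e_1/g_1^0$. The formula for $\cE(e)$ is Parseval's identity.
\end{proof}

For a tuple $e$ over $\bbZ_q$, define
\[
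\omega(e):=\exp\left(-\frac{2t}M\sum_ip_i\sum_a\left(1-\cos\frac{2\pi(e_i)_a}q\right)\right).
\]
For $y\in\bbZ_q^n$, let $e(y):=(g_1y,\dots,g_Jy)$. The map $y\mapsto e(y)$ is injective by Lemma \ref{algebra}(i), and \eqref{ell2} becomes
\begin{equation}\label{ell2pattern}
4d(t)^2\le\sum_{y\ne0}\omega(e(y)).
\end{equation}
We identify a tuple over $\bbZ_q$ with its lift having coefficients in $[-q/2,q/2)$. The inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ and the Taylor bound of Section 4 give
\begin{equation}\label{omega}
\omega(e)\le\exp(-\tau\cE(e)/3),\qquad\omega(e)\le\exp(-(1-4/q)\tau\cE(e))\quad\text{if }\|e\|_\infty\le\sqrt q .
\end{equation}

\subsection{An Upper Bound for All Large $q$}

\begin{lemma}\label{allq}
If $q\to\infty$ and $c>1/\fs_0$, then $d(cT)\to0$.
\end{lemma}

\begin{proof}
Call a tuple \emph{$L$-admissible} if its entries have degree less than $L$, do not all vanish at $z=0$, and are compatible modulo $z^L$. We claim that, for some $L$, every $L$-admissible integer tuple has $\cE\ge\fs_0$.

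Otherwise, K\H{o}nig's lemma gives a nonzero compatible tuple of integer power series all of whose truncations have $\cE<\fs_0$. Its entries have only finitely many nonzero coefficients, so they are polynomials, and the tuple itself has $\cE<\fs_0$. This contradicts Lemma \ref{algebra}(ii). Fix $L$ as in the claim.

Let $\Xi$ be the sum of $\omega$ over all $L$-admissible tuples over $\bbZ_q$. Boundedly many of them have $\cE\le3\fs_0$. For large $q$, these are also admissible over $\bbZ$, and hence have $\cE\ge\fs_0$. We apply the second bound in \eqref{omega} to them and the first bound to the others:
\[
\Xi\le C\exp(-(1-4/q)\tau\fs_0)+\exp(-(\tau-1)\fs_0)\sum_{e\in\bbZ^{JL}}\exp(-\cE(e)/3)=o(1/n).
\]

Let $\cC_b$ be the group of compatible tuples over $\bbZ_q$ whose entries have degree less than $b$, and let $\Omega_b:=\sum_{e\in\cC_b}\omega(e)$. For $b\le0$ we have $\cC_b=\{0\}$ and $\Omega_b=1$. For $b\ge1$, the tuples vanishing at $z=0$ contribute $\Omega_{b-1}$ to $\Omega_b$.

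Any other tuple has the form $e=e'+z^Le''$ with $e'$ being $L$-admissible, and $\omega(e)=\omega(e')\omega(e'')$. For fixed $e'$, the possible $e''$ form a coset of $\cC_{b-L}$ or the empty set. Expanding the exponential shows that $\omega$ is a nonnegative combination of characters. So Lemma \ref{coset}(ii) gives
\[
\Omega_b\le\Omega_{b-1}+\Xi\,\Omega_{b-L}\le(1+\Xi)\Omega_{b-1}.
\]
Since $e(y)\in\cC_M$, \eqref{ell2pattern} gives $4d(t)^2\le(1+\Xi)^M-1\to0$.
\end{proof}

\subsection{A Lower Bound from the Reduced Patterns}

The next lemma explains the role of $\log q$. The walk is an image of the walk with patterns $g_i^0$, whose state space is larger only by a factor $q^\delta$.

\begin{lemma}\label{smallq}
Let $0\le\kappa<1$. If $q\to\infty$, $\log q\le n^{\kappa+o(1)}$ and $c<(1-\kappa)/\fs_0$, then $d(cT)\to1$.
\end{lemma}

\begin{proof}
Let $S_{i,a}$ be the signed number of jumps of type $(i,a)$ up to time $t$. These variables are independent, and $S_{i,a}$ is the position of a simple random walk of rate $p_i/M$. Define $X_t^0\in\bbZ_q^{n+\delta}$ by
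\[
\langle u,X_t^0\rangle=\sum_{i,a}(g_i^0u)_aS_{i,a}\qquad(u\in\bbZ_q^{n+\delta}).
\]
Then $\langle y,X_t\rangle=\langle Dy,X_t^0\rangle$ for all $y\in\bbZ_q^n$. Hence $X_t=\Pi(X_t^0)$ for a fixed map $\Pi:\bbZ_q^{n+\delta}\to\bbZ_q^n$.

Let $P\in\bbZ[z]$ attain $\fs_0$. Put $b:=\deg P+\ell_0+1$, $m:=\lfloor n/b\rfloor$, and
\[
\chi_j(x):=\cos\left(\frac{2\pi\langle z^{bj}P,x\rangle}q\right),\qquad0\le j<m.
\]
Under the uniform distribution on $\bbZ_q^{n+\delta}$, the $\chi_j$ are independent, and they have mean zero once $q>\|P\|_\infty$. The variables $\chi_j(X_t^0)$ are also independent, because they involve disjoint sets of the $S_{i,a}$. Since $1-\cos x\le x^2/2$, each has mean at least $\lambda:=e^{-\tau\fs_0/2}$.

Let $\cA:=\{x:\sum_j\chi_j(x)\ge\lambda m/2\}$. By Hoeffding's inequality,
\[
\bbP(X_t^0\notin\cA)\le e^{-\lambda^2m/8},\qquad|\cA|\le q^{n+\delta}e^{-\lambda^2m/8}.
\]
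The set $\Pi(\cA)$ has at most $|\cA|$ elements, so
\[
d(t)\ge1-(1+q^\delta)e^{-\lambda^2m/8}.
\]
Finally, $\lambda^2m\ge n^{1-c\fs_0}/C$ and $1-c\fs_0>\kappa$.
\end{proof}

\subsection{An Upper Bound for Rapidly Growing $q$}

When $q$ is very large, an integer polynomial is rarely a multiple of $D$ modulo $q$ unless it is a multiple of $D$ over $\bbZ$.

\begin{lemma}\label{divisor}
To each $u\in\bbZ^M$ that is not divisible by $D$ in $\bbZ[z]$, one can assign an integer $\nu(u)$, independent of $q$, with $0<|\nu(u)|\le C^M\|u\|_\infty$ and the following property. If $u\equiv Dy\pmod q$ for some $y\in\bbZ^n$, then $q$ divides $\nu(u)$.
\end{lemma}

\begin{proof}
Let $\beta$ be the leading coefficient of $D$. Long division gives
\[
\beta^Mu=DA+B,\qquad A,B\in\bbZ[z],\quad\deg A<M,\quad\deg B<\delta.
\]
Each of its $M$ steps multiplies the current remainder by $\beta$ and cancels at most one coefficient, so $\|B\|_\infty\le(2\|D\|_\infty)^M\|u\|_\infty$. Since $D$ is primitive, Gauss's lemma shows that $B\ne0$. Let $\nu(u)$ be $\beta^M$ times the leading coefficient of $B$.

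If $u\equiv Dy$, then $Dx\equiv B\pmod q$ for $x:=\beta^My-A$, and $\deg x<M$. Comparing the coefficients of $z^{\delta+a}$ for $a=M-1,\dots,0$ shows inductively that $\beta^{M-a}x_a\equiv0$. Hence $\beta^Mx\equiv0$, and so $\beta^MB\equiv0\pmod q$.
\end{proof}

Set $\tau':=(1-4/n^2)\tau=(c-o(1))\log n$. This number does not depend on $q$.

\begin{lemma}\label{largeq}
There is a constant $C_0>1$, depending only on the $g_i$ and $p_i$, with the following property. If $c>1/\fs(F)$, then uniformly over $q\ge n^2$,
\[
4d(cT)^2\le o(1)+\operatorname{Err}_q,\qquad\operatorname{Err}_q:=\sum_u\exp\left(-\tau'\|u\|_{F_0}^2\right).
\]
The sum is over $u\in\bbZ^M$ such that $D\nmid u$, $q\mid\nu(u)$ and $|\nu(u)|\le C_0^n\sqrt q$.
\end{lemma}

\begin{proof}
By \eqref{omega}, the terms of \eqref{ell2pattern} with $\|e(y)\|_\infty>\sqrt q$ contribute at most $q^n\exp(-\tau q\min_ip_i/3)$. This is $o(1)$ because $n\le\sqrt q$.

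Suppose that $y\ne0$ and $e=e(y)$ has $\|e\|_\infty\le\sqrt q$. The coefficients of $g_ie_j-g_je_i$ are divisible by $q$ and have size at most $C\sqrt q$, so they vanish. By Lemma \ref{algebra}(ii), $e_i=g_i^0u$ for some nonzero $u\in\bbZ^M$, and $u$ determines $y$. By \eqref{omega},
\[
\omega(e)\le\exp\left(-\tau'\|u\|_{F_0}^2\right).
\]
Since $g_i^0(u-Dy)\equiv0$ for all $i$, Lemma \ref{algebra}(i) gives $u\equiv Dy\pmod q$. Since $F_0$ is bounded below, $\|u\|_\infty^2\le C\cE(e)\le CMq$.

If $u=Dy'$ with $y'\in\bbZ[z]$, then $\|u\|_{F_0}=\|y'\|_F$. Such terms contribute at most $\Theta_M(F,\tau')-1$, which is $o(1)$ by Lemma \ref{theta}. By Lemma \ref{divisor}, every other $u$ appears in $\operatorname{Err}_q$ if $C_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

By Theorem \ref{main1}(b) and \eqref{dictionary},
\begin{equation}\label{lowerF}
d(cT)\to1\qquad\text{if }c<1/\fs(F)\text{ and }q\ge rn^{k(F)+1}.
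\end{equation}

\emph{Part (a).} Combine Lemma \ref{allq} with Lemma \ref{smallq} for $\kappa=0$.

\emph{Part (b).} If $q>C_0^{2n}$, then the sum $\operatorname{Err}_q$ is empty. So Lemma \ref{largeq} and \eqref{lowerF} prove the claim for any $C_1>C_0^2$.

\emph{Part (c).} Let $c_*$ be the stated maximum. For $c<c_*$, either \eqref{lowerF} or Lemma \ref{smallq} gives $d(cT)\to1$ along every sequence $q\in[Q_n,2Q_n]$.

Now fix $c>c_*$, and choose $s<\fs_0$ with $cs>1-\kappa$. For large $n$, a nonzero integer of size at most $C_0^n\sqrt{2Q_n}$ has at most $n$ prime factors in $[Q_n,2Q_n]$. Exchanging the order of summation and using Lemma \ref{theta}, we get
\[
\sum_{\substack{q\in[Q_n,2Q_n]\\q\text{ prime}}}\operatorname{Err}_q\le n\,\Theta_M(F_0,\tau')\le n\exp\left(n^{1-cs+o(1)}\right)=Q_n^{o(1)}.
\]
So the set $\cX_n(c)$ of primes in this interval with $\operatorname{Err}_q>1/n$ has size at most $Q_n^{o(1)}$. By Lemma \ref{largeq}, $d(cT)\to0$ uniformly over the remaining primes.

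It remains to choose one exceptional set for all $c$. Put $c_i:=c_*+1/i$. Choose $n_1<n_2<\cdots$ so that, for $n\ge n_i$, we have $|\cX_n(c_i)|\le Q_n^{1/i}$ and $d(c_iT)\le1/i$ for all primes in $[Q_n,2Q_n]\setminus\cX_n(c_i)$. Set $\cX_n:=\cX_n(c_i)$ for $n_i\le n<n_{i+1}$. Since $d$ is nonincreasing, these sets have the required properties.

\emph{Part (d).} Lemma \ref{allq} gives the upper bound. The lower bound follows from \eqref{lowerF} along those $n$ with $q\ge rn^{k(F)+1}$, and from Lemma \ref{smallq} with $\kappa=0$ along the others.

If all nonzero roots of the primitive polynomial $D$ are roots of unity, then $z^a/D\in\cR$ for some $a\ge0$. Since $\|Rz^a/D\|_F=\|R\|_{F_0}$, we get $\fs(F)\le\fs(F_0)$, and hence equality. \qed

\subsection{Discussion of the Regime $q\to\infty$}\label{discussion}

\begin{example}[Equal correlations, different cutoff times]
Take the single pattern $g=2-z$. Then $F_0=1$, $\fs_0=1$ and $F=|2-z|^2\ge1$. For a nonzero $P\in\bbZ[z]$, the polynomial $(2-z)P$ has at least two nonzero coefficients, and the lowest one is even. Hence $\fs(F)=5$. Also $\sigma^2\to5$. In units of $T/\sigma^2$, the cutoff time is $5$ when $\log q\le n^{o(1)}$. It is $\max\{1,5(1-\kappa)\}$ for the primes in Theorem \ref{main2}(c).

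Now take the patterns $1$ and $1-z$, with probabilities $1/3$ and $2/3$. Then $F=|2-z|^2/3$, so the correlation matrix is the same as before. But $D=1$, and in units of $T/\sigma^2$ the cutoff time is $1$ for every $q\to\infty$.
\end{example}

\begin{example}[Slow moduli of exponential size]
Again take $g=2-z$, and let $q=2^m-1$ with $m=\lfloor n/2\rfloor$. The polynomial $y:=(2^m-z^m)/(2-z)$ is monic of degree $m-1$, and $gy\equiv1-z^m\pmod q$. In the notation of Lemma \ref{smallq},
\[
\langle z^jy,X_t\rangle\equiv S_{1,j}-S_{1,j+m}\pmod q,\qquad0\le j<m.
\]
So the $m$ variables $\cos(2\pi\langle z^jy,X_t\rangle/q)$ are independent, with means at least $e^{-\tau}$. Under the uniform distribution they are independent with mean zero, because the $z^jy$ are monic of distinct degrees. Hoeffding's inequality gives
\[
d(cT)\ge1-2\exp(-me^{-2\tau}/8)\to1\qquad\text{for }c<1/2.
\]
For almost all primes of the same size, cutoff occurs already at $T/5$. Thus Theorem \ref{main2}(b) fails for this pattern if $C_1<\sqrt2$, and Theorem \ref{main2}(c) does not extend to all moduli.
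\end{example}

\section{Contingency Tables and Further Examples}

\subsection{Finite-Range Diaconis--Gangolli Walks}

\begin{proof}[Proof of Theorem \ref{main3}]
The boundary cell is determined by the others. After dropping it, we have the pattern walk with patterns $1-z^j$, for $j$ in the support of $(p_j)$. Their greatest common divisor is $1-z$. By Theorem \ref{main2}(d), it suffices to show that $\fs(F)=\min\{2,\sum_jjp_j\}$, where
\[
\|R\|_F^2=\sum_jp_j\int|(1-z^j)R|^2.
\]
The choices $R=1$ and $R=1/(1-z)$ give the values $2$ and $\sum_jjp_j$.

Conversely, let $R\in\cR$ be nonzero with $\|R\|_F<\infty$. For each $j$ in the support, $(1-z^j)R$ has no poles and is therefore an integer polynomial. So the only possible pole of $R$ is a simple pole at $1$. It follows that the Taylor coefficients of $R$ are eventually equal to some integer $b$.

If $b=0$, then each $(1-z^j)R$ is a nonzero integer polynomial that vanishes at $1$. It has at least two nonzero coefficients, so $\|R\|_F^2\ge2$. If $b\ne0$, then the coefficients of $(1-z^j)R$ in each residue class modulo $j$ add up to $b$. At least $j$ of its coefficients are then nonzero, so $\|R\|_F^2\ge\sum_jjp_j$.
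\end{proof}

\subsection{Computing the Arithmetic Szeg\H{o} Constant}

\begin{example}[Convex correlations]
Let $1=\gamma_0\ge\gamma_1\ge\cdots$ be a convex sequence tending to $0$. Put $c_b:=\gamma_{b-1}-2\gamma_b+\gamma_{b+1}\ge0$ for $b\ge1$, and assume $c_1>0$. Summation by parts gives $\gamma_j=\sum_bc_b(b-j)_+$ and $\sum_bc_b=1-\gamma_1$. The spectral density is therefore
\[
f=\sum_{b\ge1}c_b|1+z+\dots+z^{b-1}|^2\ge c_1,
\]
and only polynomials matter in $\fs(f)$. Among monomials, the least value of $\|P\|_f^2$ is $1$. If $P$ has at least two nonzero coefficients, then so does every nonzero multiple of $P$. Hence $\|P\|_f^2\ge2\sum_bc_b$, with equality for $P=1-z$. Thus
\[
\fs(f)=\min\{1,\ 2(1-\gamma_1)\}.
\]
Under the hypotheses of Theorem \ref{main1}, the cutoff time is that of the uncorrelated walk if and only if $\gamma_1\le1/2$, however slowly the correlations decay.
\end{example}

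\begin{example}[The effect of poles]\label{expoles}
Let $0\le\rho\le1/2$, and suppose that adjacent coordinates have correlation $-\rho$ while all other pairs are uncorrelated. Then $f=(1-2\rho)+\rho|1-z|^2$. For $\rho<1/2$ only polynomials matter, and $\|P\|_f^2\ge(1-2\rho)+2\rho$ shows that $\fs(f)=1$. For $\rho=1/2$, the function $1/(1-z)$ attains the lower bound $\exp\int\log f=1/2$. The cutoff constant is therefore unchanged on $[0,1/2)$ and doubles at the endpoint.

Similarly, $F=|1-z|^{2k}$ has $\fs(F)=1$, attained by $(1-z)^{-k}$. A nonzero polynomial with a $k$-fold root at $1$ has at least $k+1$ nonzero coefficients, by Descartes' rule of signs. So minimizing over $\bbZ[z]$ instead of $\cR$ would underestimate the cutoff time by a factor of at least $k+1$.
\end{example}

\end{document}
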